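\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\C}[1]{\mathcal{#1}}
\DeclareMathOperator{\NT}{\mathbf{not}}
\newcommand{\ha}{\hookrightarrow}
\newcommand{\nha}{\not\hookrightarrow}
\newcommand{\sm}{\setminus}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{exam}{Example}

\title{Collective Argumentation and\\ Przymusinski's Partial Stable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bochman's representation of disjunctive programs in collective argumentation covers only
a modified version of partial stable models. We represent Przymusinski's original models
in the same framework, and determine the cost. For arbitrary propositional programs it is
enough to add a fixed set of rules with new atoms. Over $n$ atoms, $(1+o(1))\log_3 n$ new
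arguments are necessary and sufficient for a rule-by-rule translation of unrestricted
size. Over finitely many atoms there is also a non-modular representation without new
arguments. Deciding conflicts between argument sets is DP-hard for every such
representation, and DP-complete for ours. Some countable program has no representation
without new arguments.
\end{abstract}

\section*{Introduction}

Dung's argumentation theory \cite{Dun95} captures the main semantics of normal logic
programs. Bochman \cite{Boc02,Boc03} carried this correspondence over to disjunctive
programs by letting sets of arguments attack sets of arguments. His representation
theorem identifies the stable models of a program with the stable sets of an associated
theory, and its \emph{p-stable} models with the p-stable pairs. P-stable models, however,
are a modification of the partial stable models of Przymusinski \cite{Prz91}. As Bochman
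points out, the original models violate partial deduction, and so cannot be recovered
from the associated attack relation.

In this paper we remove the modification from the theorem. We keep Bochman's definitions
of a collective argumentation theory, a stable set and a p-stable pair, and change only
the theory assigned to a program. For every propositional program, finite or not, it
suffices to add a set of rules that depends on the language alone. If the language has
$n$ atoms, then $\log_3 n+O(\log\log n)$ new arguments are enough, at the price of
exponentially many added rules. Every rule-by-rule translation, of whatever size, needs
$\log_3 n-O(\sqrt{\log n})$ of them. If the theory may depend on the program as a whole,
new arguments can be avoided for finite languages, though not in general for countable
ones. In the finite case we also find the least possible complexity of deciding
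conflicts in such a representation.

We first recall the framework and discuss earlier work. The second section gives the
representation for arbitrary programs, and the third proves the bounds on the number of
new arguments. The fourth deals with representations that use no new arguments.

\section{Collective Argumentation and Disjunctive Programs}

The following notions are taken from \cite{Boc02}.

\begin{defn}
A \emph{collective argumentation theory} consists of a set of arguments and an attack
relation $\ha$ between finite sets of arguments that is preserved when either set is
enlarged. For arbitrary sets, $\Gamma\ha\Delta$ means that a finite subset of $\Gamma$
attacks a finite subset of $\Delta$ (\emph{compactness}).
\begin{itemize}
\item The theory is \emph{affirmative} if $\emptyset$ is never attacked.
\item A pair $(\Gamma,\Delta)$ with $\Gamma\subseteq\Delta$ is \emph{p-stable} if each of
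its members is maximal among the sets not attacked by the other.
\item A set $\Gamma$ is \emph{stable} if $(\Gamma,\Gamma)$ is p-stable.
\end{itemize}
\end{defn}

By a \emph{theory over} a set of atoms $A$ we will mean one whose arguments are the
abducibles $\NT p$, for $p\in A$. We write $\NT X=\{\NT p\mid p\in X\}$ and
$\overline X=A\sm X$. It is convenient to describe such a theory by its
\emph{allowability relation}
\[R(X,Y)\quad\text{iff}\quad \NT\overline Y\nha\NT\overline X.\]
This relation is monotone in both arguments, and for finite $A$ every monotone relation
comes from a theory. The theory is affirmative iff $R(A,Y)$ holds for all $Y$.

An \emph{interpretation} is a pair $(T,U)$ with $T\subseteq U\subseteq A$. The atoms in
$T$ are true, those in $U\sm T$ are undefined, and the rest are false. It is \emph{total}
if $T=U$. We order interpretations by componentwise inclusion, written $\le$. We call
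$(T,U)$ p-stable in a theory if $(\NT\overline U,\NT\overline T)$ is a p-stable pair.
Thus, $(T,U)$ is p-stable iff $T$ is minimal in $\{X\mid R(X,U)\}$ and $U$ is minimal in
$\{X\mid R(X,T)\}$.

\subsection{Partial Stable and P-stable Models}

A \emph{program} over $A$ is a set of rules $C\gets B,\NT D$, where $B,C,D$ are finite
subsets of $A$ and the head $C$ is read disjunctively. A rule with an empty head is a
\emph{constraint}. The \emph{reduct} $P^Y$ contains $C\gets B$ for each rule of $P$ with
$D\cap Y=\emptyset$. We will often use the following fact without mention: a model of
$P^Y$ is also a model of $P^{Y'}$ whenever $Y\subseteq Y'$.

An interpretation $(T,U)$ is a \emph{model} of $P$ if $T\models P^U$ and $U\models P^T$.
It is a \emph{partial stable model} if it is minimal among the interpretations $(X,Y)$
with $X\models P^U$ and $Y\models P^T$. This is Przymusinski's definition, since these
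interpretations are the three-valued models of the program obtained by evaluating the
negative literals in $(T,U)$. The next lemma is well known (cf.\ \cite{ELS97}).

\begin{lem}\label{ps}
An interpretation $(T,U)$ is a partial stable model of $P$ iff $T$ is a minimal model of
$P^U$ and $U$ is minimal among the models of $P^T$ that include $T$. In this case $(T,U)$
is a minimal model of $P$.
\end{lem}

\begin{proof}
If $(T,U)$ is a model and one of the two minimality conditions fails, we obtain a smaller
interpretation $(X,U)$ or $(T,Y)$ of the kind excluded by the definition. If both hold,
then any $(X,Y)\le(T,U)$ with $X\models P^U$ and $Y\models P^T$ has $X=T$, and therefore
$Y=U$. Finally, every model $(X,Y)\le(T,U)$ of $P$ satisfies $X\models P^U$ and
$Y\models P^T$.
\end{proof}

In particular, $(T,T)$ is partial stable iff $T$ is a stable model \cite{GL91}.

In Bochman's theory $\C{A}_P$, a finite set $\NT D$ attacks a finite set $\NT C$ when
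$P\cup\NT D$ derives $\bigvee C$. The abducibles serve to discharge negative premises, so
this means that every model of $P^{\overline D}$ meets $C$.

\begin{lem}\label{boch}
In $\C{A}_P$, $R(X,Y)$ holds iff $X$ includes a model of $P^Y$. Hence an interpretation
$(T,U)$ is p-stable in $\C{A}_P$ iff $T$ is a minimal model of $P^U$ and $U$ is a minimal
model of $P^T$. If $P$ has no constraints, $\C{A}_P$ is affirmative.
\end{lem}

\begin{proof}
$X$ includes no model of $P^Y$ iff $P^Y\cup\{\neg p\mid p\notin X\}$ is unsatisfiable. By
propositional compactness, this holds iff there are finite $D\subseteq\overline Y$ and
$C\subseteq\overline X$ such that every model of $P^{\overline D}$ meets $C$. The other
claims follow at once.
\end{proof}

These interpretations are the \emph{p-stable models} of $P$, and the lemma is, in our
notation, the representation theorem of \cite{Boc02}. Every p-stable model is partial
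stable, but the modification may lose all partial stable models of a program.

\begin{exam}
Let $P$ consist of $a\lor b$, $a\gets\NT a$ and $b\gets\NT b$. Every model has
$U=\{a,b\}$, and the partial stable models are $(\{a\},U)$ and $(\{b\},U)$. Neither is
p-stable: for instance, $\{b\}$ is a model of $P^{\{a\}}$.
\end{exam}

\subsection{Representations}

Let $E$ be a set of \emph{new atoms}, disjoint from $A$. The \emph{restriction} of an
interpretation $(V,W)$ over $A\cup E$ is $(V\cap A,W\cap A)$.

\begin{defn}
Let $P$ be a program over $A$. A theory over $A\cup E$
\begin{itemize}
\item \emph{weakly represents} $P$ if the restrictions of its p-stable interpretations
are exactly the partial stable models of $P$;
\item \emph{represents} $P$ if, in addition, distinct p-stable interpretations have
distinct restrictions, and those with a total restriction are total.
\end{itemize}
\end{defn}

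A representation thus gives two bijections: between p-stable pairs and partial stable
models, and between stable sets and stable models. All our constructions will be
representations, and all our lower bounds will hold already for weak ones.

For normal programs, partial stable models correspond to the complete labellings of
frameworks in which sets attack single arguments \cite{ACS24}. Further semantics for
attacks on sets are studied in \cite{DDK24}. For disjunctive programs, Heyninck and
Arieli \cite{HA25} represent stable models in assumption-based argumentation, and show
that their translation does not extend to three-valued models. An account of
three-valued semantics in terms of operators is given in \cite{HAB24}.

The closest earlier construction known to us is that of Janhunen et al.\ \cite{JNSSY06}.
It doubles the atoms and rewrites every rule, turning partial stable models into total
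stable ones. Composed with Bochman's theorem, it encodes the partial stable models over
$n$ atoms as stable sets over $2n$ arguments. In that encoding no argument is left
undecided, and stable sets no longer single out stable models. In a representation, by
contrast, the status of the argument $\NT p$ itself gives the truth value of $p$.

\section{A Uniform Representation}

By Lemmas \ref{ps} and \ref{boch}, we have to prevent the true atoms from being discarded
when $U$ is minimized. Take a new atom $p'$ for each $p\in A$, and let $J_A$ consist of
the rules
\[p'\gets\NT p\qquad\text{and}\qquad p\lor p'\gets\NT q,\NT q'\qquad(p,q\in A).\]
The first rule is the usual way of naming a negation. The second is a collective attack:
whoever holds both of the opposite arguments $\NT q$ and $\NT q'$ attacks every pair of
opposite arguments.

\begin{thm}\label{uniform}
For every set of atoms $A$ and every program $P$ over $A$, the theory $\C{A}_{P\cup J_A}$
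represents $P$. It is affirmative if $P$ has no constraints.
\end{thm}

\begin{proof}
Put $Q=P\cup J_A$. For an interpretation $(T,U)$ over $A$, let
\[T^*=T\cup\{p'\mid p\notin U\},\qquad U^*=U\cup\{p'\mid p\notin T\}.\]

Suppose that $(V,W)$ is a p-stable model of $Q$ with restriction $(T,U)$. For each $q$,
either $q\in V\subseteq W$ or $q'$ is a fact of $Q^V$. So $W$ meets every pair
$\{q,q'\}$, and $Q^W$ consists of $P^U$ and the facts $p'$ for $p\notin U$. Minimality of
$V$ gives $V=T^*$. Further, $W$ contains $p'$ for $p\notin T$. If $p\in T$, then $p\in W$
and $W\sm\{p'\}$ is a model of $Q^V$, so $p'\notin W$. Hence $W=U^*$.

Now let $(T,U)$ be any interpretation. Since $U^*$ meets every pair $\{q,q'\}$, the set
$T^*$ is a minimal model of $Q^{U^*}$ iff $T$ is a minimal model of $P^U$. If $T=U$, then
$T^*=U^*$, and this settles the total case. Otherwise there is $q\in U\sm T$, and neither
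$q$ nor $q'$ is in $T^*$. Then $Q^{T^*}$ consists of $P^T$, the facts $p'$ for
$p\notin T$, and all the disjunctions $p\lor p'$. Its models included in $U^*$ are the
sets $Z\cup\{p'\mid p\notin T\}$ with $T\subseteq Z\subseteq U$ and $Z\models P^T$. By
Lemmas \ref{ps} and \ref{boch}, $(T^*,U^*)$ is p-stable iff $(T,U)$ is partial stable.
Finally, $J_A$ has no constraints.
\end{proof}

The map $(T,U)\mapsto(T^*,U^*)$ preserves and reflects both the information order and
inclusion between sets of undefined atoms. Consequently the M-stable and L-stable models
of \cite{ELS97} correspond, respectively, to the maximally informative and the minimally
undefined p-stable interpretations.

\section{Modular Representations}

The above construction doubles the number of arguments. We ask now how many new arguments
are needed when a program is translated one rule at a time.

\begin{defn}
A \emph{modular translation} for $A$ with new atoms $E$ consists of a program $\tau_0$
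over $A\cup E$ and, for each rule $r$ over $A$, a program $\tau(r)$ over $A\cup E$. We put
$\tau(P)=\tau_0\cup\bigcup_{r\in P}\tau(r)$, and require that $\C{A}_{\tau(P)}$ weakly
represent $P$ for every finite program $P$ without constraints.
\end{defn}

The programs $\tau_0$ and $\tau(r)$ may be of any size and may contain constraints. The
set $E$ comprises the new atoms of all of them together.

We will use rules that exclude one countermodel each, a familiar device (see, e.g.,
\cite{CF07}). Let $A_0$ be a finite set of atoms. For $X\subsetneq A_0$ and
$Y\subseteq A_0$, let $\rho(X,Y)$ be the rule
\[A_0\sm X\ \gets\ X,\ \NT(A_0\sm Y).\]
Given a set $S$ of pairs of subsets of $A_0$, let $\Pi(S)$ consist of those $\rho(X,Y)$
for which $S$ contains no pair $(X,Y_0)$ with $Y_0\subseteq Y$. This program has no
constraints, and it shrinks as $S$ grows.

\begin{lem}\label{canon}
For $X,Y\subseteq A_0$, we have $X\models\Pi(S)^Y$ iff $X=A_0$ or $(X,Y_0)\in S$ for some
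$Y_0\subseteq Y$.
\end{lem}

\begin{proof}
$X$ violates $\{\rho(X_1,Y_1)\}^Y$ iff $X=X_1$ and $Y\subseteq Y_1$. If $X=A_0$, or if
$Y_0$ exists, $\Pi(S)$ has no such rule. Otherwise it contains $\rho(X,Y)$.
\end{proof}

\subsection{Counting the True Atoms}

A set includes a finite set $T$ iff it contains $|T|$ elements of $T$. So the new
arguments need only record the number of true atoms.

\begin{thm}\label{upper}
If $|A|=n$, there is a program $J$ without constraints, with at most
$\log_3 n+O(\log\log n)$ new atoms, such that $\C{A}_{P\cup J}$ represents $P$ for every
program $P$ over $A$.
\end{thm}

\begin{proof}
Let $r$ be the least positive integer with $(3r)!/(r!)^3\ge n$. This coefficient is the
largest of at most $(3r+1)^2$ multinomial coefficients with sum $3^{3r}$, so
$3r\le\log_3 n+O(\log\log n)$. Let $E$ consist of a set $E_0$ of $3r$ atoms and three
more atoms $u,a,b$. Choose distinct pairs $(F_i,G_i)$, for $0\le i<n$, such that
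\[F_i\subseteq E_0,\quad F_i\cup\{u\}\subseteq G_i\subseteq E_0\cup\{u\},\quad
|F_i|=r,\quad|G_i|=2r+1.\]
Write $X_A=X\cap A$ and $X_E=X\cap E$. Let $S$ consist of the pairs $(X,Y)$ of subsets of
$A\cup E$ of the following types:
\begin{itemize}
\item[(a)] $X_E=F_i$, $G_i\subseteq Y$ and $|X_A|\le i<|Y_A|$, for some $i$;
\item[(b)] $X_E=G_i$, $F_i\subseteq Y$ and $|X_A\cap Y|\ge i$, for some $i$;
\item[(c)] $X_E=\{u\}$ and $X_A\subseteq Y$;
\item[(d)] $\emptyset\ne X_E\subseteq\{a,b\}\subseteq X\cup Y$;
\item[(e)] $X_E=E$.
\end{itemize}
The type of a pair in $S$ is determined by $X_E$. Put $J=\Pi(S)$, over $A_0=A\cup E$, and
$Q=P\cup J$. Each condition is preserved when $Y$ grows, and (e) covers $X=A_0$. By Lemma
\ref{canon},
\[X\models Q^Y\quad\text{iff}\quad X_A\models P^{Y_A}\ \text{ and }\ (X,Y)\in S.\]

Let $(V,W)$ be a p-stable model of $Q$ with restriction $(T,U)$. Both $(V,W)$ and $(W,V)$
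are in $S$. Neither has type (e), since replacing $E$ by $\{a,b\}$ would give a smaller
model of the relevant reduct. If one has type (d), so does the other, because
$V\subseteq W$. Then $W_E=\{a,b\}$, and minimality makes $V_E$ a singleton, say $\{a\}$.
But now $U\cup\{b\}\models Q^V$, contrary to the minimality of $W$. Also, $(V,W)$ does
not have type (b), since $T\cup\{u\}\models Q^W$. Two cases remain.
\begin{itemize}
\item $(V,W)$ has type (c). Then $u\in W$ and $V$ includes no $F_j$, so $(W,V)$ has type
(c) too. Thus $T=U$ and $V=W=T\cup\{u\}$.
\item $(V,W)$ has type (a), with index $i$. Then $G_i\subseteq W$, so $(W,V)$ has type
(b), with some index $j$. From $G_i\subseteq G_j$ and $F_j\subseteq F_i$ we get $i=j$.
Thus $i=|T|<|U|$ and $(V,W)=(T\cup F_i,U\cup G_i)$.
\end{itemize}
So each interpretation $(T,U)$ has just one candidate for a p-stable extension, and the
candidate is total if $(T,U)$ is. It remains to show that the candidate $(V,W)$ is
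p-stable iff $(T,U)$ is partial stable.

If $T=U$, the models of $Q^V$ included in $V$ are the sets $Z\cup\{u\}$ with
$Z\subseteq T$ and $Z\models P^T$, and the claim follows. Let $T\ne U$ and $i=|T|$. The
models of $Q^W$ included in $V$ are the sets $Z\cup F_i$ with $Z\subseteq T$ and
$Z\models P^U$. The models of $Q^V$ included in $W$ are the sets
\[Z\cup G_i\quad(T\subseteq Z\subseteq U)\qquad\text{and}\qquad
Z\cup\{u\}\quad(Z\subseteq T)\]
with $Z\models P^T$. Hence, if $(V,W)$ is p-stable, $(T,U)$ is partial stable. Conversely,
if $(T,U)$ is partial stable, we need only exclude models of the second form. For such a
model we would have $Z\models P^U$, hence $Z=T$. Then $T\models P^T$, contrary to Lemma
\ref{ps}.
\end{proof}

The program $J$ has exponentially many rules, whereas $J_A$ has $n^2+n$.

\subsection{A Matching Lower Bound}

The leading term in Theorem \ref{upper} cannot be improved, even if every rule may be
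rewritten in an arbitrary way.

\begin{thm}\label{lower}
If $A$ has at least $n$ atoms, every modular translation for $A$ has at least
$\log_3 n-O(\sqrt{\log n})$ new atoms. In particular, it has infinitely many if $A$ is
infinite.
\end{thm}

\begin{proof}
For $m\ge2$, put
\[d=\lceil\sqrt{\log_2 m}\,\rceil,\qquad h=d\,2^{d+1}m,\qquad N=2^dh.\]
We show that $3^{|E|}\ge m/3$ whenever $|A|\ge m+dN$. This suffices: for large $n$ we can
take $m=\lfloor n/(1+g^22^{2g+1})\rfloor$, where $g=\lceil\sqrt{\log_2 n}\,\rceil$. We may
assume that $|E|<m$.

Choose $A_0\subseteq A$ consisting of atoms $t_1,\dots,t_{m-1}$ and a set $L$ of further
atoms, which we identify with $\{1,\dots,d\}\times\{1,\dots,N\}$. A \emph{point} is a set
$x=\{(1,c_1),\dots,(d,c_d)\}\subseteq L$. Its \emph{level} $\ell(x)\in\{0,\dots,m-1\}$ is
the sum of its coordinates $c_i$ modulo $m$. Put
\[T_x=\{t_1,\dots,t_{\ell(x)}\},\qquad U_x=T_x\cup(L\sm x).\]
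Note that $U_y\subseteq U_x$ only if $y=x$. Let $P_j=\Pi(S_j)$, where $S_j$ consists of
\begin{itemize}
\item the pairs $(T_y,U_y)$ and $(U_y,T_y)$ with $\ell(y)\le j$;
\item the pairs $(Z,T_y)$ with $\ell(y)<j$ and $T_y\subsetneq Z\subsetneq U_y$.
\end{itemize}

(1) \emph{If $\ell(x)=j$, then $(T_x,U_x)$ is a partial stable model of $P_j$.}

We apply Lemma \ref{canon}. The interpretation is clearly a model. A model
$X\subsetneq T_x$ of $P_j^{U_x}$ is disjoint from $L$, so it would come from a pair
$(T_y,U_y)$ with $U_y\subseteq U_x$. But then $y=x$ and $X=T_x$. A model $X$ of
$P_j^{T_x}$ with $T_x\subseteq X\subsetneq U_x$ would come from a pair whose second
member is disjoint from $L$. It cannot be $(U_y,T_y)$, since $U_y\subsetneq U_x$ is
impossible. It cannot be $(Z,T_y)$ with $\ell(y)<j$, since $t_j\notin Z$. This proves
(1).

For each $x$, fix a p-stable model $(V_x,W_x)$ of $\tau(P_{\ell(x)})$ with restriction
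$(T_x,U_x)$. Call $(V_x\cap E,W_x\cap E)$ the \emph{color} of $x$. There are at most
$3^{|E|}$ colors.

(2) \emph{For each $x$ there is a set $H_x\subseteq L\sm x$ of at most $h$ atoms that
meets every point of the same color and of a higher level.}

Let $j=\ell(x)$. For $T_x\subsetneq Z\subsetneq U_x$, put
$Q_Z=\Pi(S_j\cup\{(Z,T_x)\})$. Then $Z\models Q_Z^{T_x}$, so $(T_x,U_x)$ is not partial
stable for $Q_Z$, and $(V_x,W_x)$ is not p-stable for $\tau(Q_Z)$. Still, it is a model
of $\tau(Q_Z)\subseteq\tau(P_j)$. So we can choose for $Z$ either a \emph{lower witness},
that is, a model $X\subsetneq V_x$ of $\tau(Q_Z)^{W_x}$, or an \emph{upper witness}, that
is, a model $X\subsetneq W_x$ of $\tau(Q_Z)^{V_x}$.

The program $Q_Z$ differs from $P_j$ only by lacking some rules $\rho(Z,Y)$. Hence, for
$Z\ne Z'$, we have $Q_Z\cup Q_{Z'}=P_j$, and so $\tau(Q_Z)\cup\tau(Q_{Z'})=\tau(P_j)$. As
$(V_x,W_x)$ is p-stable for this program, $Z$ and $Z'$ cannot have the same witness of
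the same kind.

Let $s=|L\sm x|$, so that $s\ge2m$. There are $2^s-2$ sets $Z$. Both $V_x$ and
$W_x\sm L$ have at most $2m-2$ elements. Therefore there are at least
$2^s-2-2^{2m-2}\ge2^{s-1}$ upper witnesses, and they have at least $2^{s-2m}$ distinct
intersections with $L\sm x$.

Call a set $D\subseteq L\sm x$ \emph{blocking} if $|D|\le d$ and $D$ meets every upper
witness. If there are $q$ pairwise disjoint blocking sets, then counting the subsets of
$L\sm x$ that meet all of them gives
\[2^{s-2m}\ \le\ 2^s(1-2^{-d})^q\ \le\ 2^{s-q2^{-d}}.\]
So $q\le2^{d+1}m$. Let $H_x$ be the union of a maximal family of pairwise disjoint
blocking sets. It has at most $h$ elements and meets every blocking set.

Now let $y$ have the color of $x$, with $\ell(y)>j$. It is enough to show that $y\sm x$
is blocking. Suppose that the upper witness $X$ of some $Z$ avoids $y\sm x$. Since
$X\subseteq W_x$, it avoids $x$ too, and hence $y$. The colors agree and
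$T_x\subseteq T_y$, so $X\subseteq W_y$ and $V_x\subseteq V_y$. Moreover, $X\ne W_y$,
because $t_{\ell(y)}\notin X$. Finally, $S_j\cup\{(Z,T_x)\}\subseteq S_{\ell(y)}$ gives
$P_{\ell(y)}\subseteq Q_Z$. Thus $X$ is a model of $\tau(P_{\ell(y)})^{V_y}$, contrary to
the minimality of $W_y$. This proves (2).

(3) \emph{Each color is taken by at most a fraction $3/m$ of the points.}

An \emph{$e$-cube} is the set of $N^e$ points obtained by fixing $d-e$ coordinates. Let
$f(e)$ be the largest fraction of any $e$-cube that has a single color, so $f(0)=1$.
Consider an $e$-cube with $e\ge1$, a color occurring in it, and a point $x$ of least
level among its points of that color. Since $m$ divides $N$, exactly a fraction $1/m$ of
the cube has level $\ell(x)$. By (2), each remaining point of that color in the cube
contains an atom of $H_x$. This atom is not in $x$, so it fixes one of the free
coordinates. The remaining points therefore lie in at most $h$ cubes of dimension $e-1$.
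Hence
\[f(e)\le\frac1m+\frac hN f(e-1)=\frac1m+2^{-d}f(e-1),\]
and so $f(d)\le2/m+2^{-d^2}\le3/m$.

By (3), at least $m/3$ colors occur, as required.
\end{proof}

\section{Representations without New Arguments}

Bochman's theory uses only the abducibles of the program itself. Over finitely many atoms
we can keep this feature, provided we give up modularity. We will measure the cost by the
\emph{conflict problem}: given a finite set $A$, a program $P$ over $A$ and argument sets
$\Gamma,\Delta$, decide whether $\Gamma\ha\Delta$ or $\Delta\ha\Gamma$ in the theory
assigned to $P$. For the theories $\C{A}_P$ this problem is in coNP, by Lemma \ref{boch}.
Recall that DP is the class of intersections of an NP language with a coNP language.

\begin{thm}\label{own}
To every program $P$ over a finite set $A$ one can assign a theory over $A$ that
represents $P$ and is affirmative if $P$ has no constraints, in such a way that the
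conflict problem is in DP.
\end{thm}

\begin{proof}
For $X,Y\subseteq A$, let $[X,Y]$ be the interpretation $(X\cap Y,X\cup Y)$. It grows
strictly when $X$ or $Y$ does. Call an interpretation \emph{covered} if it is $\ge$ some
model of $P$. Let $R(X,Y)$ hold iff one of the following does:
\begin{itemize}
\item[(R1)] $[X,Y]$ is strictly above a model of $P$;
\item[(R2)] $[X,Y]$ is covered and $X\not\subseteq Y$;
\item[(R3)] $[X,Y]$ is a partial stable model of $P$;
\item[(R4)] there are a covered non-total $(T_1,U_1)$ and $t\in T_1$ such that
$T_1\sm\{t\}$ includes a model of $P^{U_1}$, $U_1\sm\{t\}\subseteq X$ and
$T_1\subseteq Y$;
\item[(R5)] $X=A$ and $P$ has no constraints.
\end{itemize}
A proper enlargement of a pair satisfying one of (R1)--(R3) satisfies (R1), while (R4)
and (R5) are monotone. So $R$ defines a theory, and (R5) makes it affirmative when
required. Condition (R3) is in coNP and is symmetric in $X$ and $Y$, and the other
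conditions are in NP. There is a conflict iff (R3) fails and, for at least one of the
pairs $(X,Y)$ and $(Y,X)$, all the other conditions fail. This is a DP property.

In (R4) we have $U_1\subseteq X\cup Y$ and $T_1\sm\{t\}\subsetneq X$. So (R4) implies
that
\begin{itemize}
\item[(i)] a proper subset of $X$ is a model of $P^{X\cup Y}$;
\item[(ii)] some covered non-total interpretation $\le(Y,X\cup Y)$ is not partial stable.
\end{itemize}

Let $(T,U)$ be partial stable. Then $R(T,U)$ and $R(U,T)$ hold by (R3). By Lemma
\ref{ps}, nothing strictly below $(T,U)$ is covered. Hence (R1)--(R3), as well as (R5),
fail for $(X,U)$ with $X\subsetneq T$, and for $(X,T)$ with $X\subsetneq U$. Condition
(R4) fails for the former pairs by (i), and for the latter by (ii). So $(T,U)$ is
p-stable.

Conversely, let $(T,U)$ be p-stable. We show first that it is covered. This is clear if
one of (R1)--(R3) holds for $(T,U)$ or $(U,T)$, and it follows from (ii) if (R4) holds
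for $(U,T)$. Otherwise $U=A$, the program has no constraints, and (R4) or (R5) holds for
$(T,A)$. In either case $T$ includes a model $X$ of $P^A$, and $(X,A)$ is a model of $P$.

Since $R(U\sm\{t\},T)$ fails for every $t\in U$, condition (R4) also gives:
\begin{itemize}
\item[$(*)$] if $T_1\subseteq T$ and $(T_1,U)$ is covered and non-total, then no proper
subset of $T_1$ is a model of $P^U$.
\end{itemize}

Suppose that $(T,U)$ is not a minimal model. Then it remains covered after the value of
some atom $p\in U$ is lowered by one step, that is, $[U\sm\{p\},T]$ is covered. But
$R(U\sm\{p\},T)$ fails. By (R1)--(R3), $U\sm\{p\}\subseteq T$, and $(U\sm\{p\},T)$ is a
minimal model that is not partial stable.
\begin{itemize}
\item If $p\notin T$, this model is $(T,T)$. So a proper subset of $T$ is a model of
$P^T$, and hence of $P^U$. This contradicts $(*)$ with $T_1=T$.
\item If $p\in T$, then $T=U$ and the model is $(T_1,U)$, where $T_1=U\sm\{p\}$. By
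$(*)$, $T_1$ is a minimal model of $P^U$. Also $T_1\not\models P^{T_1}$, for otherwise
$(T_1,T_1)$ would be a smaller model. So $(T_1,U)$ is partial stable, again a
contradiction.
\end{itemize}

Thus $(T,U)$ is a minimal model, and $R(T,U)$ holds neither by (R1) nor by (R2). It does
not hold by (R4): if $T\ne U$, then (i) contradicts $(*)$, and if $T=U$, then (ii)
contradicts minimality. If it holds by (R5), then $T=U=A$. In this case $A$ is a stable
model, since a model $X\subsetneq A$ of $P^A$ would give a smaller model $(X,A)$ of $P$.
The only other possibility is (R3). So $(T,U)$ is partial stable.
\end{proof}

Condition (R3) builds a test of partial stability into the attack relation. The next
result shows that some test of this difficulty is unavoidable. Its proof uses the
saturation technique of Eiter and Gottlob \cite{EG95}.

\begin{thm}\label{hard}
Suppose that every program without constraints over a finite set $A$ is assigned a theory
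over $A$ that weakly represents it. Then the conflict problem is DP-hard under
polynomial-time many-one reductions.
\end{thm}

\begin{proof}
It is DP-complete to decide, for CNF formulas $\varphi$ and $\psi$, whether $\varphi$ is
satisfiable and $\psi$ is not \cite{PY84}. We may assume that their variables are
disjoint. For $\chi\in\{\varphi,\psi\}$, let $L_\chi$ consist of an atom $s_\chi$ and, for
each variable $v$ of $\chi$, atoms $v$ and $\tilde v$ standing for its two literals. Let
$Q_\chi$ have the rules
\[v\lor\tilde v,\qquad s_\chi\gets v,\tilde v,\qquad v\gets s_\chi,\qquad
\tilde v\gets s_\chi,\]
and, for each clause, a rule deriving $s_\chi$ from the complements of all its literals.
The models of $Q_\chi$ over $L_\chi$ are $L_\chi$ itself and the sets that encode
satisfying assignments. Put $L=L_\varphi\cup L_\psi$ and
$Q=Q_\varphi\cup Q_\psi\cup\{s_\varphi\lor s_\psi\}$. Then $L$ is a minimal model of $Q$
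iff both formulas are unsatisfiable.

Let $K=\{b_y\mid y\in L\}$ be further atoms, and $A=L\cup K$. The program $P$ consists of
\begin{align*}
C\cup K&\gets B,\NT L &&\text{for each rule $C\gets B$ of $Q$},\\
z&\gets b_y,\NT L &&\text{for distinct $y,z\in L$},\\
L\cup\{b_y\}&\gets\NT y &&\text{for $y\in L_\varphi$}.
\end{align*}
If $U$ meets $L$, then $P^U$ consists of the disjunctions $L\cup\{b_y\}$ for
$y\in L_\varphi\sm U$. If $T\subseteq K$, then $P^T=P^\emptyset$. A subset of $L$ is a
model of $P^\emptyset$ iff it is a model of $Q$. Consequently $(\emptyset,L)$ is partial
stable iff both formulas are unsatisfiable. Note also that $U_y=(L\sm\{y\})\cup\{b_y\}$
is a model of $P^\emptyset$, and no proper subset of it containing $b_y$ is one.

Let $R$ be the allowability relation assigned to $P$. The sets $\NT A$ and $\NT K$ are in
conflict iff $R(\emptyset,L)$ or $R(L,\emptyset)$ fails.

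If $\psi$ is satisfiable, then $L_\varphi$ together with a satisfying assignment of
$\psi$ forms a minimal model $M$ of $Q$, and $(\emptyset,M)$ is partial stable. So
$R(\emptyset,M)$ and $R(M,\emptyset)$ hold, and by monotonicity there is no conflict.

Suppose that $\psi$ is unsatisfiable, so that every model of $Q$ includes $L_\psi$. Then
$(\emptyset,U_y)$ is partial stable for $y\in L_\psi$, and $(\{b_y\},U_y)$ is partial
stable for $y\in L_\varphi$. These interpretations are p-stable in the assigned theory.
By minimality of $U_y$ and monotonicity, $R(L\sm\{y\},\emptyset)$ fails for every
$y\in L$. Therefore $(\emptyset,L)$ is p-stable iff there is no conflict. But it is
partial stable iff $\varphi$ is unsatisfiable.

So there is a conflict iff $\varphi$ is satisfiable and $\psi$ is not.
\end{proof}

In particular, the conflict problem of Theorem \ref{own} is DP-complete. It also follows
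that, unless NP $=$ coNP, no polynomial-time transformation of programs over the same
atoms turns partial stable models into p-stable ones.

\subsection{Infinite Programs}

The finiteness assumption in Theorem \ref{own} cannot be dropped. The obstacle is the
compactness of attacks.

\begin{thm}\label{infinite}
There is a program without constraints over a countable set $A$ that is not weakly
represented by any theory over $A$.
\end{thm}

\begin{proof}
Let $L=\{y_0,y_1,\dots\}$ and $A=L\cup\{b_0,b_1,\dots\}$. Let $P$ consist of the rules
\[b_i\lor y_0\lor y_1\gets\NT y_i\qquad\text{and}\qquad
y_j\gets b_i,\NT y_j\quad(i\ne j).\]
Put $U_i=(L\sm\{y_i\})\cup\{b_i\}$. The reduct $P^{U_i}$ consists of
$b_i\lor y_0\lor y_1$ and the rules $y_i\gets b_j$ for $j\ne i$, so $\{b_i\}$ is a minimal
model of it. Also, $U_i$ is the least model of $P^{\{b_i\}}=P^\emptyset$ containing
$b_i$. Hence $(\{b_i\},U_i)$ is partial stable. On the other hand, $(\emptyset,L)$ is
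not, because $\{y_0\}\models P^\emptyset$.

Suppose that all the interpretations $(\{b_i\},U_i)$ are p-stable in a theory over $A$.
Then $R(L\sm\{y_i\},\{b_i\})$ fails for every $i$, and so does
$R(L\sm\{y_i\},\emptyset)$. If $R(\emptyset,L)$ failed, compactness would give finite sets
$C,D$ with $D\cap L=\emptyset$ and $\NT D\ha\NT C$. For any $i$ with $b_i\notin C\cup D$,
this contradicts $R(\{b_i\},U_i)$. In the same way, $R(L,\emptyset)$ follows from the
relations $R(U_i,\{b_i\})$. Thus $(\emptyset,L)$ is p-stable, and the theory does not
weakly represent $P$.
\end{proof}

\section{Conclusions}

The failure of partial deduction prevents $\C{A}_P$ from determining Przymusinski's
models, but it does not place them outside collective argumentation. A fixed set of rules
with new atoms restores the correspondence for all propositional programs. For modular
translations of unrestricted size, the least number of new arguments over $n$ atoms is
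$(1+o(1))\log_3 n$. Without new arguments, a representation exists for all programs over
finite languages, with DP as the optimal complexity of conflicts, and it may fail to
exist over a countable language.

Two questions remain open. We do not know how many new arguments a modular translation of
polynomial size requires; our results place the number between $(1-o(1))\log_3 n$ and
$n$. Nor have we decided whether every countable program has a non-modular representation
with finitely many new arguments.

\end{document}
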